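# Filtered Random Cuts in the Cutting Plane Method for Quadratic Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cutting plane method for convex quadratic semi-infinite programs in $n$ variables, when subproblems are solved exactly and each cut is a random violated constraint. We give a scheme that drops old constraints and also refuses some of the new cuts. On a grid of $m\ge3$ points, with $L=\ln m$ and $n\ge32\sqrt L$, it solves the discretized problem with any fixed confidence using at most
$$\exp\Big(\sqrt{L\ln(n^2/L)}+O(\sqrt L+\ln n)\Big)$$
cuts. Up to the error term, this exponent is optimal in the worst case among all rules that form subproblems from the cuts received. If $n/L\to\infty$ and $n=m^{o(1)}$, the bound is $m^{o(1)}$. In that range, rules that enforce each new cut and retain a basis can need $m^{1/2-o(1)}$ random cuts, and every rule can need $m/2$ most violated cuts. A variant with exponent $\sqrt{2L\ln n}$ stores only polynomially many constraints in $n$ and $L$.

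# 1 Introduction

The problem treated in this paper is

$$(QSIP)\qquad \min\ F(\mathbf x)=\mathbf c^T\mathbf x+\tfrac12\mathbf x^TQ\mathbf x\quad\text{s.t.}\quad \phi(\mathbf x,t)\equiv\sum_{j=1}^n x_jf_j(t)-g(t)\ge0\ \ \forall t\in T,\quad \mathbf x\in X.$$

Here $n\ge2$, the matrix $Q$ is positive semidefinite, the functions $f_j,g$ are continuous on a compact metric space $T$, and $X$ is a polyhedron such as $R^n_+$. Throughout, the problem is assumed feasible and $F$ is assumed bounded below on $X$.

For a finite $S\subset T$, let $(QP_S)$ be the subproblem with $S$ in place of $T$, and let $\mathbf x(S)$ be its optimal solution of least Euclidean norm. In iteration $k$, a cutting plane method chooses $S_k\subset\{t_1,\dots,t_{k-1}\}$, takes $\mathbf x^k=\mathbf x(S_k)$, and receives a cut $t_k$ from the violation set
$$V(\mathbf x^k)=\{t\in T\mid\phi(\mathbf x^k,t)<0\}.$$
Any rule for choosing the sets $S_k$, possibly randomized, will be called a *policy*. A policy is *conventional* if $S_{k+1}$ always contains $t_k$ and some $B\subset S_k$ with $\mathbf x(B)=\mathbf x^k$. Keeping all cuts is conventional, and so is dropping the inactive ones.

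Fang, Lin and Wu [6] asked what can be gained by combining relaxations of this method. Two of their relaxations are to use a violated constraint that need not be the most violated one, and to drop constraints. In their experiments, testing grid points in ascending order sometimes produced poor cuts, and testing them in random order helped in those cases.

On a given grid, the random search returns a uniformly distributed violated point. More generally, fix a Borel probability measure $\pi$ on $T$ and put $v(\mathbf x)=\pi(V(\mathbf x))$. A *random cut* at $\mathbf x$ is an independent draw from $\pi$ conditioned on $V(\mathbf x)$. If $v(\mathbf x)=0$, this is reported instead. In the *grid case*, $\pi$ is uniform on $m\ge3$ points and the task is to reach an iterate that satisfies all $m$ constraints. Such an iterate solves the discretized problem.

We show that the two relaxations together achieve what neither can achieve alone, and we determine how much. Table 1 summarizes the grid case.

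Table 1: Worst-case number of cuts, for $L=\ln m$, $n/L\to\infty$ and $\ln n=o(L)$

| cut | policy | number of cuts |
|---|---|---|
| most violated, or first violated | any | at least $m/2$ |
| random | any conventional one | at least $m^{1/2-o(1)}$ in expectation |
| random | best possible | $\exp\big((1+o(1))\sqrt{L\ln(n^2/L)}\big)$ for success probability $2/3$ |

The last row is the main result (Theorems 2.5 and 4.2). The other rows are included for comparison. The difference is largest when $T$ has high dimension. For example, with eleven points on each axis of $[0,1]^p$ and $n=p^2$, the first two rows are exponential in $p$, while the third is $\exp(\Theta(\sqrt{p\ln p}))$. The upper bound needs no strict convexity, Slater point or nondegeneracy, and involves no condition number.

Earlier analyses of constraint dropping give finite termination under additional assumptions [6, 15], or an $O(1/k)$ rate for strongly convex objectives [13]. Exponential examples for deepest cuts are classical; see [12]. For linear programs, using random cuts and dropping every inactive constraint amounts to the random-edge pivoting process studied in [8, 11]. Sampling all constraints in advance gives $v(\mathbf x)\le\varepsilon$ with about $n/\varepsilon$ constraints [4]. In learning theory, the analogue of a random cut is the random counterexample of Angluin and Dohrn [1].

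The closest work is that of Clarkson [5]. Our recursion and Lemma 2.2 adapt his observation that every set of violators contains a member of an optimal basis. His algorithms list all violated constraints, which a random cut does not allow. Accepting a sample according to how many earlier solutions fail on it is an idea from boosting by filtering [7]. Our exponent resembles the subexponential pivot bound of [10], but that bound has $n$ itself under the square root.

The lower bounds apply to policies as defined above. They do not apply to methods that query centers instead of subproblem solutions [14], or that change the sampling distribution [5]. Such methods can use fewer cuts.

Section 2 presents the scheme and its analysis. Section 3 treats polynomial storage, continuous index sets and nonlinear constraints. Section 4 proves the lower bounds, and Section 5 contains some final remarks.

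# 2 Filtering Scheme and Convergence Proof

Write $\mathbf y\prec\mathbf x$ if $(F(\mathbf y),\|\mathbf y\|)$ is lexicographically smaller than $(F(\mathbf x),\|\mathbf x\|)$. Then $\mathbf x(S)$ is the unique least feasible point of $(QP_S)$. Adding a violated constraint to $S$ strictly increases $\mathbf x(S)$ in this order. We begin with a standard fact.

**Lemma 2.1** *Every finite $S\subset T$ has a subset $B$, called a basis, with $|B|\le n$ and $\mathbf x(B)=\mathbf x(S)$. Every $\mathbf y\in X$ with $\mathbf y\prec\mathbf x(S)$ violates a member of $B$.*

**Proof**: The set $D=\{\mathbf y\in X\mid\mathbf y\prec\mathbf x(S)\}$ is convex, and it misses the intersection of the constraint sets indexed by $S$. By Helly's theorem, at most $n+1$ of these sets already have empty intersection. One of them is $D$, because the others all contain $\mathbf x(S)$. Let $B$ index the remaining ones. $\square$

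The scheme has a confidence parameter $\beta\in(0,1)$, a real parameter $A\ge2$, and integer parameters $R,q\ge1$. For $d=1,\dots,R$, put
$$N=nq,\qquad K_d=4A^{d/q},\qquad k_d=\lceil\Lambda NK_d\rceil,\qquad s_d=\lceil\Lambda NK_d^{\,q}\rceil,$$
where
$$\Lambda=8n\log_2\big(13NK_R^{\,q}\big)+4\log_2\big(4q(N+2)^R/\beta\big).$$
Besides the current constraint set $S$, it maintains lists $Y_1,\dots,Y_R$ of *stored iterates*. Let $\nu_d(t)$ be the number of points currently in $Y_d$ that violate $t$.

**Filtering Scheme for QSIP**

Start with $S$ and all lists empty, call Filter$(R)$, and output $\mathbf x(S)$. The procedure Filter$(d)$ is as follows.

Step 0 : Record $S^0=S$. This set is local to the call.

Step 1 : If $d>1$, call Filter$(d-1)$. Let $\mathbf x=\mathbf x(S)$. If $v(\mathbf x)=0$, end the whole scheme with output $\mathbf x$.

Step 2 : For $i=0,\dots,q-1$, define
$$C_i=\{t\in V(\mathbf x)\mid \nu_d(t)=i,\ \ \nu_e(t)=0\text{ for all }e>d\}.$$
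Draw $s_d$ random cuts at $\mathbf x$. For each $i$, accept the first $k_d$ draws that lie in $C_i$, or all of them if there are fewer. Discard every other draw.

Step 3 : If some cut was accepted, add the accepted cuts to $S$, append $\mathbf x$ to $Y_d$, and go to Step 1.

Step 4 : Find a basis $B$ of $S$. Replace $S$ by $S^0\cup B$, empty $Y_d$, and return.

An execution of Step 2 is called a *round of level $d$*. For $q=1$, a cut is accepted exactly when all stored iterates satisfy it. Refusing the other cuts keeps the lists short. The refused cuts lie in regions that have already been sampled, so a round that accepts nothing is evidence that $v(\mathbf x)$ is small.

A call never removes a constraint that was present when it began. This has two consequences. First, Step 4 does not change $\mathbf x(S)$, since $B\subset S^0\cup B\subset S$. Second, the cuts accepted at a stored iterate remain in $S$ as long as that iterate is stored.

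**Lemma 2.2** *At all times, $|Y_1|+\dots+|Y_R|\le N$. The number of rounds of level $d$ is at most $\binom{N+j}{j}$, where $j=R-d+1$.*

**Proof**: Consider the state just after an execution of Step 3. The point $\mathbf x(S)$ increases strictly in Step 3 and changes nowhere else. Hence every stored iterate precedes $\mathbf x(S)$, and by Lemma 2.1 it violates a member of a fixed basis of $S$.

It therefore suffices to show that each $t\in S$ is violated by at most $q$ stored iterates. Consider the round in which $t$ last entered $S$, and let $d$ be its level. The lists below level $d$ were then empty. No point in a higher list violated $t$, and at most $q-1$ points of $Y_d$ did. That round stored one more point. All points stored afterwards satisfy $t$, because $t$ has stayed in $S$. This proves the first claim.

Label each round of level $d$ by the vector $(|Y_R|,\dots,|Y_d|)$. Between two consecutive rounds of level $d$, Step 3 is executed exactly once at some level $e\ge d$, and the lists above $e$ do not change. The labels thus increase strictly in lexicographic order. They are nonnegative integer vectors of length $j$ with sum at most $N$, and there are $\binom{N+j}{j}$ such vectors. $\square$

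In particular, the scheme always terminates. Its total number of rounds is at most $\binom{N+R+1}{R}\le(N+2)^R$.

We use the net theorem of Haussler and Welzl [9] in the form given in [3]. Suppose that a family of sets has VC dimension at most $n$, and let $\eta,\beta'\in(0,1)$. With probability at least $1-\beta'$, an independent sample of size at least
$$\eta^{-1}\max\{8n\log_2(13/\eta),\ 4\log_2(2/\beta')\}\tag{1}$$
is an *$\eta$-net*, which means that it meets every set of the family with probability greater than $\eta$. The usual measurability condition holds in our application because $\phi$ is continuous.

The family $\{V(\mathbf x)\mid\mathbf x\in R^n\}$ has VC dimension at most $n$. Indeed, given $n+1$ points $t_i$, choose $\lambda\ne0$ with $\sum_i\lambda_if_j(t_i)=0$ for all $j$. Then $\sum_i\lambda_i\phi(\mathbf x,t_i)$ is constant in $\mathbf x$. After a change of sign if necessary, either this constant is positive, or it is zero and some $\lambda_i$ is positive. In both cases, no $\mathbf x$ violates exactly those $t_i$ with $\lambda_i>0$. Intersecting the family with a fixed set does not increase its VC dimension.

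Call a round of level $d$ at $\mathbf x$ *good* if every $\mathbf x'$ that satisfies the cuts accepted in that round obeys
$$\pi(V(\mathbf x')\cap C_i)\le\frac1{NK_d}\max\big\{\pi(C_i),\ K_d^{1-q}v(\mathbf x)\big\},\qquad i=0,\dots,q-1.\tag{2}$$

**Lemma 2.3** *With probability at least $1-\beta$, all rounds are good.*

**Proof**: Condition on the history before a round, and fix $i$ with $\pi(C_i)>0$. Extend the draws of the round to an infinite independent sequence. Apply (1) to the family $\{V(\mathbf x')\cap C_i\}$, with $\beta'=\beta/(2q(N+2)^R)$. Each of the following events fails with probability at most $\beta'$:

* The first $k_d$ draws that lie in $C_i$ form a $1/(NK_d)$-net for $\pi(\,\cdot\mid C_i)$.
* The first $s_d$ draws form a $1/(NK_d^{\,q})$-net for $\pi(\,\cdot\mid V(\mathbf x))$.

If $k_d$ draws from $C_i$ were accepted, the first event gives (2). Otherwise all draws of the round that lie in $C_i$ were accepted, and the second event gives (2). A union bound over $i$ and over the rounds completes the proof. $\square$

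**Theorem 2.4** *The scheme draws at most*
$$M=2\Lambda N\,4^qA^{R+1}e^{2(N+1)/A}\tag{3}$$
*cuts, and it holds at most $(N+R)(n+qk_R)$ constraints at any time. Its output $\mathbf x$ lies in $X$, and $F(\mathbf x)$ does not exceed the optimal value of $(QSIP)$. With probability at least $1-\beta$,*
$$v(\mathbf x)\le A^{-R(R+1)/2}.$$

**Proof**: We have $s_d\le2\Lambda N4^qA^d$. By Lemma 2.2, the number of cuts is at most
$$2\Lambda N4^qA^{R+1}\sum_{j\ge0}\binom{N+j}{j}A^{-j}=2\Lambda N4^qA^{R+1}(1-1/A)^{-N-1}\le M.$$

An unfinished call of level $d$ has accepted cuts in at most $|Y_d|+1$ rounds, with at most $qk_R$ cuts in each. It has also completed at most $|Y_d|+1$ subcalls, each of which left at most $n$ new constraints. Summing over $d$ gives the storage bound. The assertion on $F(\mathbf x)$ holds because $\mathbf x$ solves a relaxation of $(QSIP)$.

Now assume that all rounds are good. Put
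$$\varepsilon_d=A^{-d(d+1)/2},\qquad a_{d,i}=\varepsilon_{d-1}K_d^{-i}.$$
With respect to the current lists, define
$$U_{d,i}=\{t\mid\nu_d(t)\ge i,\ \ \nu_e(t)=0\text{ for all }e>d\}.$$
We prove three claims about a round of level $d$ at $\mathbf x$, by induction over the rounds in order of time.

(a) $v(\mathbf x)\le\varepsilon_{d-1}$.

(b) $\pi(V(\mathbf x)\cap U_{e,i})\le a_{e,i}$ for every level $e$ and $1\le i\le q$.

(c) If the round accepts nothing, then $v(\mathbf x)\le\varepsilon_d$.

Claim (a) is trivial for $d=1$. For $d>1$, the preceding round had level $d-1$, took place at the same point, and accepted nothing. So (a) follows from (c) for that round.

For (b), write $C_i(\mathbf y)$ for the set $C_i$ of the round that stored $\mathbf y$. Let $t\in U_{e,i}$, and let $\mathbf y$ be the $i$th point of $Y_e$ that violates $t$. The lists above $e$ have not changed since $\mathbf y$ was stored, so $t\in C_{i-1}(\mathbf y)$. Hence
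$$U_{e,i}\subset\bigcup_{\mathbf y\in Y_e}C_{i-1}(\mathbf y).$$
For each $\mathbf y\in Y_e$, the induction hypothesis gives $\pi(C_{i-1}(\mathbf y))\le a_{e,i-1}$, by (a) if $i=1$ and by (b) otherwise. It also gives $K_e^{1-q}v(\mathbf y)\le a_{e,q-1}\le a_{e,i-1}$. The point $\mathbf x$ satisfies the cuts accepted at $\mathbf y$. Thus (2) and $|Y_e|\le N$ yield
$$\pi(V(\mathbf x)\cap U_{e,i})\le N\cdot\frac{a_{e,i-1}}{NK_e}=a_{e,i}.$$

For (c), we may take $\mathbf x'=\mathbf x$ in (2). The sets $C_0,\dots,C_{q-1}$ then have total measure at most $q\,v(\mathbf x)/(NK_d)\le v(\mathbf x)/4$. Every other point of $V(\mathbf x)$ lies in $U_{d,q}$ or in some $U_{e,1}$ with $e>d$. By (b) and $A\ge2$,
$$\tfrac34v(\mathbf x)\le a_{d,q}+\sum_{e>d}a_{e,1}\le\tfrac14\varepsilon_d+\tfrac14\sum_{e>d}\varepsilon_{e-1}\le\tfrac34\varepsilon_d.$$
This completes the induction.

The scheme ends either with $v(\mathbf x)=0$ or after a round of level $R$ that accepts nothing. The last assertion now follows from (c) and Lemma 2.3. $\square$

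Given $0<\varepsilon\le1/e$, we set from now on
$$L=\ln(1/\varepsilon),\qquad R=\big\lceil\sqrt{2L/\ln A}\,\big\rceil.$$
Then
$$A^{-R(R+1)/2}<\varepsilon,\qquad A^{R+1}\le A^2\exp\sqrt{2L\ln A}.\tag{4}$$
All constants implied by $O(\cdot)$ are absolute.

**Theorem 2.5** *Let $n\ge2\sqrt L$, and choose $q=1$ and $A=n/\sqrt L$. The scheme draws at most*
$$\ln(2/\beta)\,\exp\Big(\sqrt{L\ln(n^2/L)}+O(\sqrt L+\ln n)\Big)$$
*cuts, and its output satisfies $v(\mathbf x)<\varepsilon$ with probability at least $1-\beta$. In the grid case with $\varepsilon=1/m$, such an output solves the discretized problem exactly.*

**Proof**: Substitute (4) in (3). We have $2\ln A=\ln(n^2/L)$ and $2(N+1)/A\le4\sqrt L$. The remaining factor $8\Lambda nA^2$ is at most $\ln(2/\beta)$ times a polynomial in $n$ and $L$. On a grid, $v(\mathbf x)<1/m$ means that no grid point is violated. $\square$

# 3 Flexibility of the Filtering Scheme

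With $q=1$, a single round may accept many cuts. A larger $q$ spreads this work over several rounds and keeps all subproblems small.

**Theorem 3.1** *Choose $A=n$ and $q=R$. The scheme draws at most*
$$\ln(2/\beta)\,\exp\Big(\sqrt{2L\ln n}+O(\sqrt L+\ln n)\Big)$$
*cuts, and its output satisfies $v(\mathbf x)<\varepsilon$ with probability at least $1-\beta$. The number of constraints and iterates that it stores is bounded by a polynomial in $n$, $L$ and $\ln(1/\beta)$.*

**Proof**: Here $R=O(\sqrt L)$ and $N=nR$, so $4^qe^{2(N+1)/A}=e^{O(\sqrt L)}$. Also $\Lambda=O(nR\ln n+\ln(1/\beta))$. The bound on cuts follows from (3) and (4). Since $K_R=4n$, Theorem 2.4 bounds the number of stored constraints by $O(\Lambda n^3R^3)$. By Lemma 2.2, at most $nR$ iterates are stored. $\square$

A grid is not needed to obtain a bound on the maximum violation.

**Theorem 3.2** *Let $\pi$ be Lebesgue measure on $T=[0,1]^p$. Suppose that*
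$$|\phi(\mathbf x,t)-\phi(\mathbf x,t')|\le G\|t-t'\|_\infty\quad\text{for all }\mathbf x\in X,\ t,t'\in T,$$
*and let $0<\delta\le G/e$. Run the scheme of Theorem 3.1 with $L=p\ln(G/\delta)$. With probability at least $1-\beta$, its output satisfies $\phi(\mathbf x,t)\ge-\delta$ for all $t\in T$.*

**Proof**: If $\phi(\mathbf x,t_0)<-\delta$, then $V(\mathbf x)$ contains a cube of side $\delta/G$. Hence $v(\mathbf x)\ge(\delta/G)^p=\varepsilon$. $\square$

Two further comments concern the use of the scheme.

(1) A random cut can be produced by testing independent points from $\pi$ until one is violated. There is no need to decide whether $v(\mathbf x)=0$. One may stop with the current $\mathbf x$ when $\lceil\varepsilon^{-1}\ln(M/\beta)\rceil$ consecutive tests find nothing. If $v(\mathbf x)\ge\varepsilon$, this happens with probability at most $\beta/M$ in any one draw. The total failure probability is then at most $2\beta$.

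(2) In the grid case, the constraints may be arbitrary closed convex sets and $F$ may be any convex function on $R^n$, provided that all subproblems have optimal solutions. Lemmas 2.1 and 2.2 are unchanged. Inequality (2) is needed only for the points $\mathbf x'=\mathbf x(B)$ with $|B|\le n$, of which there are at most $(m+1)^n$. A union bound over these points replaces (1) by $\eta^{-1}(n\ln(m+1)+\ln(1/\beta'))$. Thus Theorems 2.5 and 3.1, with $\varepsilon=1/m$, still hold after $n\ln(m+1)$ is added to $\Lambda$.

# 4 Worst-Case Test Problems

All problems in this section have $X=R^n_+$ and
$$F(\mathbf x)=\sum_{\ell=1}^n8^{-\ell}\big(x_\ell+\tfrac{\kappa}{2}x_\ell^2\big),\qquad\kappa\in\{0,1\}.$$
The results therefore hold both for $Q=0$ and for a positive definite diagonal $Q$.

To a binary word $u=u_1\cdots u_{\ell-1}$ with $\ell\le n$, attach the constraint
$$x_\ell+\sum_{h:\,u_h=0}x_h+\sum_{h:\,u_h=1}(1-x_h)\ge1.\tag{5}$$
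These are canonical cuts in the sense of Balas and Jeroslow [2]. A binary vector violates (5) exactly when it begins with $u0$, and then it violates it by $1$. The vector of all ones satisfies every such constraint.

Any list of at most $m$ of these constraints, with repetitions allowed, gives an instance of $(QSIP)$ on $T=[0,1]$. To see this, pad the list with copies of $0\ge-1$, assign its entries to $m$ equally spaced points, and interpolate the coefficients linearly.

**Lemma 4.1** *For any set $S$ of constraints (5), the point $\mathbf x(S)$ is the binary vector $\xi$ defined recursively as follows: $\xi_\ell=1$ if and only if the constraint of the word $\xi_1\cdots\xi_{\ell-1}$ is in $S$.*

**Proof**: By construction, $\xi$ is feasible. Let $\mathbf x$ be any feasible point, and let $I=\{h\mid\xi_h=0\}$. Put $e_h=x_h\ge0$ for $h\in I$, and $e_\ell=1-x_\ell$ for $\ell\notin I$.

For $\ell\notin I$, constraint (5) gives $e_\ell\le\sum_{h<\ell}e_h$. Induction on $\ell$ then shows that
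$$\sum_{h\le\ell}e_h\le\sum_{h\in I,\,h\le\ell}2^{\ell-h}e_h.$$
Consequently,
$$e_\ell\le\sum_{h\in I,\,h<\ell}2^{\ell-1-h}e_h\qquad(\ell\notin I).\tag{6}$$
Convexity and (6) give
$$F(\mathbf x)-F(\xi)\ \ge\ \sum_{h\in I}8^{-h}e_h-(1+\kappa)\sum_{\ell\notin I}8^{-\ell}e_\ell\ \ge\ \tfrac23\sum_{h\in I}8^{-h}e_h\ \ge\ 0.$$
If $F(\mathbf x)=F(\xi)$, then $e_h=0$ on $I$. By (6), the other $e_\ell$ are nonpositive, and the first inequality forces them to vanish. So $\xi$ is the only minimizer. $\square$

Given integers $b\ge1$ and $R\ge0$ with $b(R+1)\le n$, divide the first $b(R+1)$ variables into consecutive blocks of length $b$, numbered $r=0,\dots,R$. Encode a digit $z\in\{0,\dots,b\}$ by the word $1^z0^{b-z}$.

For $\sigma\in\{0,\dots,b\}^r$ and $0\le j<b$, let $[\sigma,j]$ be the constraint whose word is the code of $\sigma$ followed by $1^j$. We say that it has *depth* $r$, and we list it $w_r$ times. The positive integers $w_r$ will be chosen below. There are $(b+1)^{R+1}-1$ distinct constraints.

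By Lemma 4.1, every iterate encodes a digit vector $z=(z_0,\dots,z_R)$ with the following properties.

* The digit $z_r$ is the largest $i\le b$ such that $[(z_0,\dots,z_{r-1}),j]\in S$ for all $j<i$.
* The violated constraints are the $[(z_0,\dots,z_{r-1}),z_r]$ with $z_r<b$.

The problem is thus solved exactly when $z=(b,\dots,b)$.

Call a draw of depth $r$ *premature* if the iterate also violated a constraint of greater depth. For an initial part of a run, let $W_r$ count the premature draws of depth $r$. Let $Z_r$ count the distinct iterates with $z_r=\dots=z_R=b$, so that $Z_{R+1}$ counts all distinct iterates. For every policy,
$$Z_{r+1}\ge(b+1)Z_r-W_r,\qquad r=0,\dots,R.\tag{7}$$
Indeed, take an iterate $(\sigma,b,\dots,b)$ counted by $Z_r$. It is also counted by $Z_{r+1}$. For each $j<b$, the constraint $[\sigma,j]$ must have been drawn earlier, at an iterate beginning with $(\sigma,j)$. Either that draw was premature, or that iterate is counted by $Z_{r+1}$. Different pairs $(\sigma,j)$ give different draws and different iterates, which proves (7).

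**Theorem 4.2** *Let $m\ge3$, $L=\ln m$ and $n\ge32\sqrt L$. There is a problem with $n$ variables and $m$ grid points on which every policy, with probability at least $1/2$, needs at least*
$$n^{-4}\exp\Big(\sqrt{L\ln(n^2/L)}-2\sqrt L\Big)$$
*random cuts. This holds even if the policy knows the problem and may reuse all cuts received.*

**Proof**: Put
$$a=\Big\lfloor\frac{n}{4\sqrt L}\Big\rfloor\ge8,\qquad b=4a,\qquad R=\big\lfloor\sqrt{2L/\ln a}\,\big\rfloor-3.$$
Since $n/(5\sqrt L)\le a\le n$,
$$a^R\ge a^{-4}\exp\sqrt{2L\ln a}\ge n^{-4}\exp\Big(\sqrt{L\ln(n^2/L)}-2\sqrt L\Big).$$
If $R\le0$, any problem that needs one cut proves the theorem. So assume $R\ge1$. We have $R+1\le\sqrt L$, and hence $b(R+1)\le n$.

Choose $w_0=1$ and $w_{r+1}=2a^{R-r-1}w_r$ for $r<R$. Using $b+1\le a^2$, the length of the list is at most
$$(b+1)^{R+1}\,2^Ra^{R(R-1)/2}\le a^{(R+3)^2/2}\le m.$$

Follow the run until it solves the problem or has produced $a^R+1$ iterates, whichever comes first. This part involves at most $a^R$ draws. For $r<R$, each draw is a premature draw of depth $r$ with conditional probability at most $w_r/w_{r+1}$. Therefore $E[W_r]\le a^{r+1}/2$, and Markov's inequality gives
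$$P\big(W_r>(2a)^{r+1}\big)\le2^{-r-2}.$$
With probability at least $1/2$, we thus have $W_r\le(2a)^{r+1}$ for all $r<R$.

Suppose that this event occurs and the problem has been solved. Then $Z_0=1$. If $r<R$ and $Z_r\ge(2a)^r$, inequality (7) gives
$$Z_{r+1}\ge4a(2a)^r-(2a)^{r+1}=(2a)^{r+1}.$$
Hence $Z_R\ge(2a)^R>a^R+1$, which exceeds the number of iterates. On this event, therefore, more than $a^R$ cuts are needed. $\square$

Theorems 2.5 and 4.2 give the last row of Table 1. The same family of problems gives the other two rows.

**Proposition 4.3** *Let $m\ge3$ and $L=\ln m$.*

*(i) If $n\ge\log_2(m+1)$, there is a problem on which every policy needs at least $m/2$ cuts when each cut is the most violated constraint. The same holds when each cut is the first violated grid point in ascending order.*

*(ii) If $\rho\ge2$ is an integer and $n\ge\rho L$, there is a problem on which every conventional policy with random cuts produces at least $\rho^{-1}m^{1/2-1/(2\log_2\rho)}$ iterates in expectation.*

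**Proof**: (i) Take $b=1$, $w_r=1$ and $R+1=\lfloor\log_2(m+1)\rfloor$. Multiply each constraint of depth $r$ by $r+1$, and list the constraints by decreasing depth. Both selection rules then return the deepest violated constraint, so no draw is premature. By (7), a successful run has at least $2^{R+1}$ iterates. It therefore uses at least $2^{R+1}-1\ge m/2$ cuts.

(ii) Let $D=\lfloor L/(2\ln\rho)\rfloor$. The claim is trivial if $D=0$. Otherwise take $R=D-1$, $b=\rho-1$ and $w_r=\rho^r$. This requires at most $n$ variables and at most $\rho^{2D}\le m$ grid points.

Under a conventional policy, a cut of depth $r$ changes $z$ to
$$(z_0,\dots,z_{r-1},z_r+1,0,\dots,0).$$
To verify this, argue by induction that every constraint $[\sigma,j]$ received earlier has $(\sigma,j)$ lexicographically below the prefix of $z$ of the same length. The retained set $B$ and the new cut enforce the displayed digits, and no earlier constraint can raise any of them further.

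Suppose the run is at $(\sigma,j,0,\dots,0)$, where $\sigma$ has length $r$ and $j<b$. The next cut of depth at most $r$ has depth exactly $r$ with probability at least
$$\frac{w_r}{w_0+\dots+w_r}\ge1-\frac1\rho.$$
In that case the run reaches $(\sigma,j+1,0,\dots,0)$. It follows that each $z$ is visited with probability at least $(1-1/\rho)^{z_0+\dots+z_R}$. Summing over $z$, the expected number of iterates is at least
$$\Big(\sum_{j=0}^{\rho-1}(1-1/\rho)^j\Big)^D\ge(\rho/2)^D\ge\rho^{-1}m^{1/2-1/(2\log_2\rho)}.\qquad\square$$

The second row of Table 1 follows on taking $\rho=\lfloor n/L\rfloor$.

# 5 Concluding Remarks

1. In the grid case, with exact subproblem solutions and $n\ge32\sqrt L$, the logarithm of the optimal worst-case number of random cuts for success probability $2/3$ is $\sqrt{L\ln(n^2/L)}+O(\sqrt L+\ln n)$. In the range of Table 1, no rule that merely drops inactive constraints comes close to this value.

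2. The version with polynomial storage has leading exponent $\sqrt{2L\ln n}$. This is within a factor $\sqrt2$ of the optimal leading exponent when $n\ge L$, and the ratio tends to one when $\ln L=o(\ln n)$. We do not know whether polynomial storage can attain the optimal exponent throughout the range.

3. Our bounds count cuts and stored constraints, and do not measure the work of finding a cut. They are worst-case results, and no numerical experiments are reported here.

4. Lemma 2.2 uses exact optimality of the iterates. Extending the analysis to inexact subproblem solutions, a third relaxation considered in [6], remains open.
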